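# Sharp Worst-Case Filter Lengths for Dynamic Principal Components of Functional Time Series with Bounded Effective Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic principal components reconstruct a stationary functional time series optimally, but in general they need infinitely many lags. Guo, Tan and Huang (2024) shorten the filters by optimizing the phase of the spectral eigenfunctions. We determine, up to constants, the worst-case number of lags that any method needs to come within $\epsilon$ of the optimal $K$-component error. We assume that the spectral density has bounded trace, that its $K$th eigenvalue is bounded away from zero, and that the autocovariances are summable against a regular weight $e^{W(|h|)}$. No eigengap is assumed. The answer is $\max_{h\ge1}h\{\log(1/\epsilon)-W(h)\}_+^2$, and it is attained with mutually uncorrelated score series. For uniformly contractive first-order autoregressions under the corresponding conditions, the order is $\log^3(1/\epsilon)$ for functional data and $\log^2(1/\epsilon)$ in fixed dimension. For an explicit family of moving averages, the best filters need order $\log^2(1/\epsilon)$ lags, whereas the phase-optimized filters need at least order $\epsilon^{-1/2}$.

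*Keywords:* Functional time series, dynamic principal components, truncation lag, rational approximation, lower bound.

## 1 Introduction

Daily records of pollution, traffic and prices are naturally treated as functional time series (FTS; Bosq, 2000). Their analysis usually begins by replacing each curve with a few scores. Static functional principal component analysis (FPCA) attaches one function to each score. Dynamic FPCA (DFPCA) attaches an infinite sequence of functions, called a functional filter, and thereby minimizes the reconstruction error (Brillinger, 2001; Panaretos and Tavakoli, 2013; Hörmann et al., 2015). In practice the filters are truncated at some lag $L$, so accuracy must be traded against parsimony.

Guo et al. (2024) address this trade-off with Principal Analysis via Dependency-Adaptivity (PADA), which Guo et al. (2026) extend to multiple series. PADA has two ingredients. Its *optimal functional filters* choose the phase of each spectral eigenfunction so as to maximize the largest filter coefficient. Its scores are fitted as latent variables, rather than computed by projection. It remains unknown how small $L$ can be in such a model.

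Several earlier works bear on this question. Peña and Yohai (2016) proposed finite filters with freely fitted scores for vector series. In subband coding, finite orthonormal filters are known to approach the ideal ones as their order grows (Kirac and Vaidyanathan, 1997), and low-order recursive filters have been observed to perform well (Tuqan and Vaidyanathan, 1997). For analytic matrix families, Sirković and Kressner (2016) obtain exponentially convergent subspace approximations when the extreme eigenvalue is simple. Kressner and Šušnjara (2017) approximate spectral projections rationally across a given gap. These rates depend on the gap. We are not aware of matching bounds on the truncation lag when eigenvalues may approach or cross each other.

In this work, we obtain such bounds. The starting point is that, once the scores are free, only the range of the filters at each frequency matters. Choosing filters then becomes a problem of rational approximation, which can resolve abrupt changes far faster than polynomial approximation (Newman, 1964). Under a bounded effective rank and a regular decay of the autocovariances, we reach three conclusions. First, one formula gives the worst-case lag, up to constants, for decay rates from polynomial to geometric. Second, this lag is attained with scores that are uncorrelated across components, the property on which PADA's componentwise forecasts rest. Third, the optimal functional filters can require exponentially more lags than the best filters, even when their scores are chosen optimally.

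Section 2 sets up the problem and states the main results. Section 3 describes the construction and a consequence for estimation. Section 4 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2 A Finite-Lag Framework between FPCA and DFPCA

Let $H=L^2([0,1],\mathbb C)$. We write $\|\cdot\|$ for vector and operator norms, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Integrals without limits are over $[-\pi,\pi]$ with respect to $\mathrm d\omega/(2\pi)$. Matrices in examples act on the span of fixed real orthonormal functions.

Let $\{X_j;j\in\mathbb Z\}$ be a real, centered, weakly stationary FTS with autocovariance operators $c_h=\mathrm E(X_{j+h}X_j^*)$ and spectral density
$$f(\omega)=\sum_{h\in\mathbb Z}c_he^{-\mathrm ih\omega}.$$
Denote its eigenvalues by $\eta_1(\omega)\ge\eta_2(\omega)\ge\cdots$, and put $\sigma_K=\eta_1+\dots+\eta_K$. The error of DFPCA with $K$ components is $\int(\operatorname{tr}f-\sigma_K)$.

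### 2.1 Functional Filters with Free Scores

A *representation of lag $L$* is
$$\hat X_j=\sum_{k=1}^K\sum_{|l|\le L}\phi_{kl}\,\xi_{(j+l)k},\tag{1}$$
where the $\phi_{kl}\in H$ are real, and the scores are real, centered and jointly weakly stationary with $\{X_j\}$. This is the latent model of PADA with unrestricted filters. Its *excess error* is
$$\mathrm E\|X_j-\hat X_j\|^2-\int(\operatorname{tr}f-\sigma_K).$$
Let $\Delta_K(L;f)$ be the infimum of the excess error over all representations of lag $L$.

Put $a_k(\omega)=\sum_{|l|\le L}\phi_{kl}e^{\mathrm il\omega}$ and $A=(a_1,\dots,a_K)$. Let $P_A(\omega)$ be the orthogonal projection onto the range of $A(\omega)$. At each frequency, define the loss of an operator $\Gamma$ by
$$\ell(\Gamma)=\sigma_K-\operatorname{tr}(f\Gamma).$$

**Proposition 1 (Excess Error of Given Filters).** *For fixed filters, the infimum of the excess error over the scores is $\int\ell(P_A)$. Replacing $f$ by another spectral density $g$ changes this number by at most $2K\int\|f-g\|$.*

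In particular, multiplying $a_k$ by a nonvanishing scalar function does not change the error. PADA uses only multipliers of modulus one.

### 2.2 Optimal Truncation Lags

Fix $K\ge1$ and $M\ge5K$.

**Assumption 1 (Regular weight).** The function $W:[0,\infty)\to[0,\infty)$ is continuous, concave and unbounded, $W(0)=0$, and $t\mapsto W(e^t)$ is convex.

**Assumption 2 (Decay of dependence).** $\sum_he^{W(|h|)}\|c_h\|\le M$.

**Assumption 3 (Bounded effective rank).** $\operatorname{tr}f(\omega)\le M$ and $\eta_K(\omega)\ge1$ for all $\omega$.

Assumption 1 covers $W(h)=s\log(1+h)$ with $s>0$, and $W(h)=ah^\beta$ with $a>0$ and $0<\beta\le1$. Up to a choice of units, Assumption 3 says that the $K$th component carries a non-negligible part of the variance at every frequency. It does not separate $\eta_K$ from $\eta_{K+1}$.

Let $\mathcal F(W,M)$ be the class of spectral densities satisfying Assumptions 2 and 3, and define
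$$\Lambda(u)=\max_{h=1,2,\dots}h\,\{u-W(h)\}_+^2.$$

**Theorem 1 (Optimal Truncation Lag).** *Under Assumption 1, there are $c,C,\epsilon_0>0$, depending only on $(K,M,W)$, such that the following hold for $0<\epsilon\le\epsilon_0$ and $u=\log(1/\epsilon)$.*

*(a) Every FTS with $f\in\mathcal F(W,M)$ has a representation of lag $L\le C\Lambda(u)$ with excess error at most $\epsilon$. Its scores are linear filters of $\{X_j\}$, have bounded rational spectral densities, and are uncorrelated across components at all lags.*

*(b) Some $f\in\mathcal F(W,M)$ has $\Delta_K(L;f)>\epsilon$ for every $L\le c\Lambda(u)$. It can be chosen with $\eta_1>\dots>\eta_{K+1}$ at every frequency.*

The formula has a simple interpretation. An autocovariance of size $e^{-W(h)}$ at lag $h$ can make $\eta_K$ and $\eta_{K+1}$ exchange eigenfunctions $2h$ times. Each exchange costs about $\{u-W(h)\}^2$ lags. Part (a) shows that nothing worse can happen.

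We call a function of $\omega$ *rational of degree $q$* if, outside finitely many points, it is a trigonometric polynomial divided by a nonzero scalar one, both of degree at most $q$.

**Theorem 2 (Rational Spectra in Fixed Dimension).** *Let $d>K$ and $q\ge1$. Consider the series that take values in a $d$-dimensional subspace, satisfy Assumption 3, and have a rational spectral density of degree $q$. For this class, Theorem 1 holds with $q\log^2(1/\epsilon)$ in place of $\Lambda(u)$, and with constants depending only on $(K,M,d)$.*

**Corollary 1 (Autoregressions).** *Fix $0<\rho<1$. Consider the series $X_j=\Theta X_{j-1}+Z_j$ with $\|\Theta\|\le\rho$, where the white noise $Z_j$ has a covariance with trace at most $M$ and $K$th eigenvalue at least $1$. As $\epsilon\to0$, the least $L$ with $\Delta_K(L;f)\le\epsilon$ throughout this class has exact order $\log^3(1/\epsilon)$. If the model is confined to a fixed dimension $d>K$, the exact order is $\log^2(1/\epsilon)$.*

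**Table 1.** Worst-case lag for excess error $\epsilon$, under the conditions of the results cited.

| Class | Exact order of the lag |
|---|---|
| $W(h)=s\log(1+h)$ (Theorem 1) | $\epsilon^{-1/s}$ |
| $W(h)=ah^\beta$ (Theorem 1) | $\log^{2+1/\beta}(1/\epsilon)$ |
| Functional autoregressions (Corollary 1) | $\log^3(1/\epsilon)$ |
| Rational spectra of degree $q$, fixed dimension (Theorem 2) | $q\log^2(1/\epsilon)$ |

Assumption 3 cannot be reduced to its trace bound.

**Proposition 2 (Unbounded Effective Rank).** *There is an absolute $c>0$ such that, for every $L$, some first-order moving average with $\operatorname{tr}f\equiv1$ has $\Delta_1(L;f)\ge c(L+1)^{-3}$.*

### 2.3 Comparison with Optimal Functional Filters

Let $K=1$, and let $\psi(\omega)$ be a unit leading eigenfunction with $\psi(-\omega)=\overline{\psi(\omega)}$. The optimal functional filter of Guo et al. (2024) consists of the Fourier coefficients of $\nu\psi$. Here $\nu$ maximizes $\|\int\nu\psi\|$ subject to $|\nu|=1$ and $\nu(-\omega)=\overline{\nu(\omega)}$. Consider the first-order moving averages with spectral densities
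$$f_\gamma(\omega)=\begin{pmatrix}2+\cos\omega&\gamma\\ \gamma&2-\cos\omega\end{pmatrix},\qquad0\le\gamma\le1.$$
For $\gamma>0$, the two eigenvalues are distinct at every frequency.

**Theorem 3 (Cost of a Nearly Constant Gain).** *Let $K=1$ and $f=f_\epsilon$, with $\epsilon$ sufficiently small. The following hold with absolute constants.*

*(a) If a representation of lag $L$ has excess error at most $\epsilon$ and $\max_\omega\|a_1\|\le\kappa\min_\omega\|a_1\|$, then $\kappa(L+1)\ge c\epsilon^{-1/2}$.*

*(b) The optimal functional filter is unique up to sign. Its truncation to $|l|\le L$ has excess error larger than $\epsilon$ for every $L\le c\epsilon^{-1/2}$, whatever scores are used.*

*(c) The least $L$ with $\Delta_1(L;f_\epsilon)\le\epsilon$ has exact order $\log^2(1/\epsilon)$.*

**Remark.** By (a), the short filters have a strongly varying gain. They nevertheless have a normalized recursive form. The filters of Theorems 1 and 2 never vanish, so the Fejér–Riesz theorem gives $\|a_k\|=|\alpha_k|$ for a real polynomial $\alpha_k$ in $e^{\mathrm i\omega}$ of degree at most $2L$. Then $a_k/\alpha_k$ has unit norm and is described by $2L+1$ functions and $2L+1$ numbers. Theorem 3 does not conflict with the consistency theorem of Guo et al. (2024), which assumes finitely supported optimal filters. It concerns the cost of truncation without that assumption.

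## 3 Construction and Estimation

### 3.1 Construction of Short Filters

We first relax rank-$K$ projections to the convex set
$$\mathcal D=\{\Gamma:0\le\Gamma\le I,\ \operatorname{tr}\Gamma=K\},$$
familiar from the maximum principle of Fan (1949). On short arcs of frequencies, Assumption 3 reduces the problem to matrices of bounded size. An exterior power then turns the leading $K$-dimensional eigenspace into the leading eigenvector of a Hermitian matrix $T$.

The main step selects this eigenvector rationally, without a gap and without knowledge of its eigenvalue. Put $\gamma_i=2^i\epsilon$ and
$$S_i(x)=\frac{(x/\gamma_i+3/2)^{2i+2}}{1+(x/\gamma_i+3/2)^{2i+2}},\qquad g_{i,T}(x)=\det S_i(xI-T),\qquad B_i(T)=g_{i,T}(T).\tag{2}$$
The matrix $B_i(T)$ is rational in the entries of $T$. It damps the eigenvectors whose eigenvalues lie between $\gamma_i$ and $2\gamma_i$ below the largest one. The geometric spacing of these bands follows Newman (1964). We multiply the $B_i$, evaluating each at a different polynomial approximation of $T$. The wider bands tolerate cruder approximations, and this is what yields the sharp order $\Lambda(u)$.

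Finally, a Gaussian sketch rounds the relaxed solution to $K$ real filters, and a triangular factorization decorrelates the scores. The analysis of the sketch adapts the subspace argument of Halko et al. (2011).

### 3.2 Estimated Filters

The same lags suffice when $f$ is estimated from $J$ curves, however those curves are sampled.

**Corollary 2 (Estimated Filters).** *Let Assumptions 1–3 hold. Let $\hat f$ be a self-adjoint estimator with $\int\|\hat f-f\|=O_p(\delta_J)$, where $\delta_J\to0$, and let $L_J\ge C\Lambda\{\log(1/\delta_J)\}$. If $\hat A$ maximizes $\int\operatorname{tr}(\hat fP_A)$ over filters of lag $L_J$ to within $\delta_J$, then $\int\ell(P_{\hat A})=O_p(\delta_J)$.*

For $W(h)=ah$, order $\log^3J$ lags therefore preserve any polynomial rate of $\hat f$. By Theorem 1(b), no procedure with $o(\log^3J)$ lags attains a polynomial rate uniformly over this class.

## 4 Discussion

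For the classes studied here, Theorems 1 and 2 settle the order of the trade-off between lags and reconstruction error. In the example of Theorem 3, the improvement over PADA requires letting the gain of the filter vary with frequency. PADA's own latent-score model already permits this.

The results have three limitations. First, they are worst-case statements without a uniform eigengap, and a particular series may need fewer lags. Second, the constants in our upper bound grow quickly with $K$ and $M$, and we make no claim about the numerical performance of the construction. Third, the criterion is two-sided reconstruction of complete curves, so forecasting and score recovery from sparse observations are not covered. The exact rate without bounded effective rank also remains open.

## Supplementary Material

Constants $c,C>0$ may change from line to line. They depend only on the parameters named in the result being proved. Throughout, $\epsilon=e^{-u}$ is sufficiently small.

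### S.1 Preliminaries

**Proof of Proposition 1.** The filter with transfer function $I-P_A$ is a contraction and annihilates $\hat X$. Hence $\mathrm E\|X_j-\hat X_j\|^2\ge\int\operatorname{tr}\{(I-P_A)f\}$. The scores with transfer function $(A^*A+tI)^{-1}A^*$ approach this bound as $t\downarrow0$, by dominated convergence. Both $\sigma_K$ and $\operatorname{tr}(fP_A)$ are $K$-Lipschitz in $f$, which gives the second claim. ∎

For $\Gamma\in\mathcal D$, the equalities $\operatorname{tr}\Gamma=K$ and $\operatorname{tr}(f-\eta_KI)_+=\sigma_K-K\eta_K$ give
$$\ell(\Gamma)=\operatorname{tr}\{(f-\eta_KI)_+(I-\Gamma)\}+\operatorname{tr}\{(\eta_KI-f)_+\Gamma\}.\tag{S1}$$

We use the following rules for degrees of rational functions. Degrees add under sums and products, and are preserved by adjoints and fixed linear maps. A polynomial of total degree $m$ in the entries multiplies the degree by at most $m$. Inverting a $D\times D$ matrix multiplies it by at most $D$.

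Call a function $R$ *symmetric* if $R(-\omega)=\overline{R(\omega)}$. The density $f$ is symmetric. A symmetric rational function with denominator $p$ can be written with real coefficients at twice the degree, by multiplying its numerator and denominator by $\overline{p(-\omega)}$.

**Lemma S1.** *Under Assumption 1, $W(q)\ge c\log q$ for $q\ge1$. For each fixed $C_0\ge0$ and all large $u$,*
$$\Lambda(u+C_0)\le\sum_{h\ge0}\{u+C_0-W(h)\}_+^2\le C\Lambda(u).$$

*Proof.* The function $W$ is strictly increasing, which gives the left inequality. By convexity, $t\mapsto W(e^t)$ has slope at least $s=W(1)-W(1/e)>0$ on $[0,\infty)$. This proves the first claim.

Define $x$ by $W(x)=u+C_0$, and put $g(t)=W(x)-W(xe^{-t})$. This function is increasing and concave, with $g(0)=0$. Let $t_0=1+2C_0/s$. For large $u$ we have $xe^{-t_0}\ge1$, so $g(t_0)\ge2C_0$. Also $g(t)\le(1+t)g(t_0)$ for $t\ge0$. Therefore
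$$\sum_{1\le h\le x}g\{\log(x/h)\}^2\le g(t_0)^2\int_0^x\{1+\log(x/h)\}^2\,\mathrm dh=5x\,g(t_0)^2.$$
Taking $h=\lfloor xe^{-t_0}\rfloor$ in the definition of $\Lambda$ gives $\Lambda(u)\ge xe^{-t_0}g(t_0)^2/8$. The term $h=0$ of the sum is at most $C\{u-W(1)\}^2\le C\Lambda(u)$. ∎

### S.2 Lower Bounds

We use Hankel matrices, a classical tool for lower bounds in rational approximation (Peller, 2003). Kronecker's theorem states that if $r$ is a ratio of two polynomials of degree at most $n$ in $e^{\mathrm i\omega}$, and is bounded on the circle, then the matrix of Fourier coefficients $\{\hat r(\alpha+\beta)\}_{\alpha\ge0,\beta\ge1}$ has rank at most $n$.

**Lemma S2.** *Let $N\ge1$ be an integer, let $b>0$, and put $\chi=1\{\cos N\omega>0\}$. Let $P_*$ be the projection onto the leading $K$ eigenfunctions of $f$. Suppose that, for a fixed orthogonal projection $\Pi$ and almost every $\omega$,*
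$$\eta_K-\eta_{K+1}\ge b|\cos N\omega|,\qquad\operatorname{tr}(\Pi P_*)=\chi.$$
*Then $\Delta_K(L;f)\ge b\exp(-C-C\sqrt{L/N})$, where $C$ depends only on $K$. In particular,*
$$\Delta_K(L;f)\le e^{-u}\quad\text{implies}\quad L\ge C^{-2}N(u+\log b-C)_+^2.\tag{S2}$$

*Proof. Step 1: reduction to a scalar function.* Let $A$ have lag $L$. We may assume that $A$ has rank $K$ almost everywhere, since redundant columns can be replaced by new constant ones without increasing the loss. Then $P=A(A^*A)^{-1}A^*$ is rational of degree $2KL$. So $r=\operatorname{tr}(\Pi P)$ is bounded, and its Hankel matrix has rank at most $4KL$.

Put $v=r-\chi$. Then $|v|\le K$ and $|v|\le\sqrt{2K}\|P-P_*\|_2$. By (S1),
$$\ell(P)\ge(\eta_K-\eta_{K+1})\operatorname{tr}\{(I-P_*)P\}=\tfrac12(\eta_K-\eta_{K+1})\|P-P_*\|_2^2\ge\frac{b|\cos N\omega|\,v^2}{4K}.$$
The set $\{|\cos N\omega|\le t\}$ has normalized measure at most $t$. With $t=\int v^2/(2K^2)$, it carries at most half of $\int v^2$. Hence
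$$\int\ell(P)\ge\frac b{16K^3}\Big(\int v^2\Big)^2.\tag{S3}$$

*Step 2: a Cauchy matrix.* Let $m=\max(1,\lceil8KL/N\rceil)$. Choose numbers $x_i=2p_i+1/2$, $1\le i\le m$, with integer $p_i$, as follows. Set $p_1=0$, and let $x_{i+1}$ be the least such number that is at least $e^{1/\sqrt m}x_i$. Then $x_m\le2me^{\sqrt m}$.

The matrix $Q=\{1/(x_i+x_j)\}$ is positive definite. Cauchy's determinant formula gives
$$(Q^{-1})_{ii}=2x_i\prod_{j\ne i}\Big(\frac{x_i+x_j}{x_i-x_j}\Big)^2\le2x_m\prod_{j\ge1}\coth^4\frac j{2\sqrt m}\le e^{C\sqrt m},$$
because $\log\coth$ is decreasing and integrable on $(0,\infty)$. Thus the least eigenvalue of $Q$ is at least $1/\operatorname{tr}Q^{-1}\ge e^{-C\sqrt m}$.

*Step 3: comparison of ranks.* Restrict the Hankel matrices to the rows $a+2Np_i$ and the columns $N-a'+2Np_j$, where $0\le a,a'<N$ and $1\le i,j\le m$. The coefficient $\hat\chi(k)$ vanishes unless $N$ divides $k$, and
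$$\hat\chi\{N(2p+1)\}=\frac{(-1)^p}{\pi(2p+1)}.$$
Up to signs of rows and columns, the restricted matrix of $\chi$ is therefore a direct sum of $N$ copies of $Q/\pi$.

The restricted matrix of $r$ has rank at most $4KL\le Nm/2$. By the Eckart–Young theorem, the difference of the two matrices has squared Hilbert–Schmidt norm at least $(Nm/2)e^{-C\sqrt m}$. Each of its $Nm$ rows consists of Fourier coefficients of $v$ with distinct indices, so this squared norm is at most $Nm\int v^2$. Hence $\int v^2\ge e^{-C\sqrt m}/2$. Now apply (S3) and Proposition 1. ∎

**Proof of Theorem 1(b) and of the lower bound in Theorem 2.** Take a Gaussian series in dimension $K+1$ with
$$f=\operatorname{diag}(2+b\cos N\omega,\ 2-b\cos N\omega,\ 3,\dots,3),\qquad0<b\le1.$$
Its trace is $3K+1$, and $\eta_K\ge2$. Lemma S2 applies with $\Pi$ the projection onto the first coordinate.

For Theorem 1, let $b=e^{-W(N)}$, so that the sum in Assumption 2 is at most $4$. For the best choice of $N$, the bound in (S2) is $C^{-2}\Lambda(u-C)$. By Lemma S1, this is at least $c\Lambda(u)$. For Theorem 2, take $N=q$ and $b=1$.

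To separate the eigenvalues, put $\gamma$ in positions $(1,2)$ and $(2,1)$, and add $2\gamma,\dots,K\gamma$ to the last $K-1$ diagonal entries. For small $\gamma>0$ the density stays in the class, since $M\ge5K$. By Proposition 1, the finitely many strict inequalities $\Delta_K(L;f)>\epsilon$ persist. ∎

### S.3 Upper Bounds

We need Bernstein's theorem (Trefethen, 2013, Theorem 8.2). Suppose a function is holomorphic and bounded by $C$ inside the ellipse with foci $\pm1$ and semi-axes $\cosh y$ and $\sinh y$. Then its Chebyshev truncation of degree $n$ has error at most $2Ce^{-ny}/(e^y-1)$ on $[-1,1]$. Applying linear functionals extends this to operator-valued functions.

**Lemma S3 (Local reduction).** *Under Assumptions 1–3, there is $\delta=\delta(K,M,W)\in(0,1)$ with the following property. On each arc $|\omega-\omega_0|\le\delta$ there are*

- *an integer $d\in[K,2M]$,*
- *isometries $U(\omega):\mathbb C^d\to H$, and*
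- *Hermitian matrices $F(\omega)$ with eigenvalues $\eta_1,\dots,\eta_d$,*

*such that $fU=UF$. For each integer $q\ge0$ there are trigonometric polynomials $U_q$ and $F_q=F_q^*$, of degree at most $Cq$, such that on the arc*
$$\|U_q-U\|+\|F_q-F\|\le Ce^{-W(q)}.$$

*Proof.* The operator $Y_0=f(\omega_0)$ has at most $2M$ eigenvalues in $[1/2,M]$. So some $\theta\in(1/2,1)$ is at distance at least $1/(8M+4)$ from its spectrum. Consider the Riesz projection (Kato, 1995)
$$\Pi(Y)=\frac1{2\pi\mathrm i}\oint(\zeta I-Y)^{-1}\mathrm d\zeta,$$
taken over the circle with diameter $[\theta,M+1]$. There is $\tau=\tau(M)>0$ such that, on the ball $\|Y-Y_0\|<2\tau$, this map is holomorphic and $\|\Pi(Y)-\Pi(Y_0)\|\le1/2$.

Let $E:\mathbb C^d\to H$ be an isometry onto the range of $\Pi(Y_0)$. Then $K\le d\le2M$. Define
$$N(Y)=\{E^*\Pi(Y)E\}^{-1/2},\qquad\mathcal U(Y)=\Pi(Y)EN(Y),\qquad\mathcal V(Y)=N(Y)E^*Y\,\mathcal U(Y).$$
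These maps are bounded and holomorphic on the ball, hence Lipschitz on $\|Y-Y_0\|\le\tau$. If $Y=f(\omega)$ lies in this smaller ball, then $\Pi(Y)$ is the orthogonal projection onto the leading $d$ eigenfunctions. So $U=\mathcal U(f)$ and $F=\mathcal V(f)=U^*fU$ have the stated properties.

Put $f^{(q)}(z)=\sum_{|h|\le q}c_he^{-\mathrm ihz}$. On the real line, $\|f^{(q)}-f\|\le Me^{-W(q)}$. Concavity gives $|h|W(q)/q\le W(|h|)$ for $|h|\le q$. Suppose that $q\ge q_*$, $|z-\omega_0|\le4\delta$ and $|\operatorname{Im}z|\le W(q)/(2q)$. Splitting the sum at $|h|=q_*$ gives
$$\|f^{(q)}(z)-Y_0\|\le2Me^{-W(q_*)/2}+M(e^{4q_*\delta}-1).$$
Choose $q_*$, and then $\delta\le1/4$, so that this is at most $\tau$. Letting $q\to\infty$ shows that $\|f-Y_0\|\le\tau$ on the arc.

Substitute $z=\omega_0+\arcsin(x\sin\delta)$, and let $y=\min\{1,W(q)/(2q)\}$. Then $y\ge cW(q)/q$. Since $\arcsin$ is $2$-Lipschitz on the disc of radius $1/2$, the ellipse with parameter $y$ is mapped into the region just described.

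Apply Bernstein's theorem to $\mathcal U(f^{(q)})$ and $\mathcal V(f^{(q)})$. The error at degree $n$ is at most $Cq\exp\{-cnW(q)/q\}$. Since $W(q)\ge c\log q$, this is at most $Ce^{-W(q)}$ when $n$ is a large enough multiple of $q$. A polynomial of degree $n$ in $x=\sin(\omega-\omega_0)/\sin\delta$ is a trigonometric polynomial of degree $n$. Taking the Hermitian part for $F_q$ and using the Lipschitz bounds proves the claim for $q\ge q_*$. For $q<q_*$, take $U_q=0$ and $F_q=0$. ∎

**Lemma S4 (Multiscale selection).** *Let $n=\lceil\log_2(M/\epsilon)\rceil$. Let $T_0,\dots,T_n$ be Hermitian $D\times D$ matrices, and put $B=B_n(T_n)\cdots B_0(T_0)$, with $B_i$ as in (2). There are $c_D,C_D>0$ such that the following hold.*

*(a) Suppose $0\le T\le MI$ and $\|T_i-T\|\le c_D2^{i/4}\epsilon$ for all $i$. With $R=\lambda_{\max}(T)I-T$,*
$$5^{-D}/2\le\|B\|\le1,\qquad\|R^{1/2}B\|\le C_D\sqrt\epsilon.$$

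*(b) If each $T_i$ is a rational function of $\omega$ of degree $n_i$, then $B$ is rational of degree $C_D\sum_i(i+1)n_i$.*

*Proof.* On the real line, $0\le S_i\le1$ and $|S_i'|\le2(i+1)/\gamma_i$. Moreover,
$$S_i\le4^{-i-1}\ \text{ on }[-2\gamma_i,-\gamma_i],\qquad S_i\ge1-(4/9)^{i+1}\ \text{ on }[0,\infty).$$
Since $g_{i,T}(x)=\prod_jS_i\{x-\lambda_j(T)\}$, we have $0\le B_i\le I$.

By Weyl's inequality, $|g_{i,T}-g_{i,T_i}|\le D\|S_i'\|_\infty\|T-T_i\|$. For any Lipschitz function $g$, expansion in the two eigenbases gives $\|g(T)-g(T_i)\|_2\le\operatorname{Lip}(g)\|T-T_i\|_2$. Hence $E_i=B_i(T_i)-B_i(T)$ satisfies
$$\|E_i\|\le4D^{3/2}c_D\,(i+1)2^{-3i/4}.\tag{S4}$$

For $-1\le i\le n$, put $Q_i=\prod_{i<j\le n}B_j(T)$. These matrices are functions of $T$. On the leading eigenvector of $T$, the matrix $Q_{-1}$ acts by a factor of at least
$$\prod_{j\ge1}\{1-(4/9)^j\}^D\ge5^{-D}.$$

An eigenvalue $\lambda$ of $R$ is either at most $\gamma_{i+1}$, or lies in $[\gamma_j,2\gamma_j]$ for some $i<j\le n$. In the second case, the corresponding eigenvalue of $B_j(T)$ contains the factor $S_j(-\lambda)\le4^{-j-1}$, and $\sqrt\lambda\,4^{-j-1}\le\sqrt\epsilon$. Therefore
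$$\|R^{1/2}Q_i\|\le\sqrt{\gamma_{i+1}}.$$

Now telescope:
$$B=Q_{-1}+\sum_{i=0}^nQ_iE_i\,B_{i-1}(T_{i-1})\cdots B_0(T_0).$$
By (S4), the sum has norm at most $5^{-D}/2$ if $c_D$ is small. This proves the lower bound on $\|B\|$. The same identity gives
$$\|R^{1/2}B\|\le\sqrt\epsilon+C_D\sqrt\epsilon\sum_{i\ge0}(i+1)2^{-i/4},$$
which proves (a).

For (b), write $g_{i,T}=g^{(1)}/g^{(2)}$ by taking determinants of the numerator and the denominator in (2). Both are polynomials of total degree at most $2(i+1)D$ in $x$ and the entries of $T$. For Hermitian $T$, we have $g^{(2)}\ge1$ on the real line. So $B_i(T)=g^{(1)}(T)g^{(2)}(T)^{-1}$, and the degree rules apply. ∎

**Lemma S5 (Relaxed solution).** *Under Assumptions 1–3, there is a symmetric rational function $\Gamma$ of degree $C\Lambda(u)$ such that, outside finitely many frequencies,*
$$\Gamma\in\mathcal D,\qquad\operatorname{rank}\Gamma\le C,\qquad\ell(\Gamma)\le C\epsilon.$$

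*Proof. Step 1: one arc.* For an operator $Y$, let $Y^{[K]}$ be the restriction of
$$Y\otimes I\otimes\dots\otimes I+\dots+I\otimes\dots\otimes I\otimes Y$$
to antisymmetric $K$-tensors. Let $\wedge^KU$ be the corresponding restriction of $U^{\otimes K}$.

On an arc from Lemma S3, put $T=F^{[K]}$, which has size $D=\binom dK$. Then $0\le T\le MI$ and $\lambda_{\max}(T)=\sigma_K$. The operator $\mathbf R=\sigma_KI-f^{[K]}$ satisfies $0\le\mathbf R\le MI$ and $\mathbf R(\wedge^KU)=(\wedge^KU)R$.

Let $q_i$ be the least nonnegative integer with
$$W(q_i)\ge u+C_0-\tfrac i4\log2.$$
For a large constant $C_0$, the matrices $T_i=F_{q_i}^{[K]}$ satisfy the hypothesis of Lemma S4(a) on the arc. The integer $q_i$ counts the $h\ge0$ with $W(h)<u+C_0-\frac i4\log2$. Exchanging the order of summation and using Lemma S1, we get
$$\sum_i(i+1)q_i\le C\sum_{h\ge0}\{u+C_0+1-W(h)\}_+^2\le C\Lambda(u).$$
Thus $V=(\wedge^KU_{q_0})B$ is rational of degree $C\Lambda(u)$ on the whole circle. On the arc, $\|\wedge^KU_{q_0}-\wedge^KU\|\le C\epsilon$. So there $\|V\|\ge c$ and $\|\mathbf R^{1/2}V\|\le C\sqrt\epsilon$.

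Define $\Gamma_{\omega_0}$ as $K$ times the partial trace of $VV^*/\|V\|_2^2$ over the last $K-1$ factors. Equivalently,
$$\operatorname{tr}(Y\Gamma_{\omega_0})=\operatorname{tr}(V^*Y^{[K]}V)/\|V\|_2^2\qquad\text{for all bounded }Y.$$
This function is rational of degree $C\Lambda(u)$. If $Y$ is a rank-one orthogonal projection, then $Y^{[K]}$ is an orthogonal projection. Also $I^{[K]}=KI$. Hence $\Gamma_{\omega_0}\in\mathcal D$ wherever it is defined, including outside the arc. Its range lies in that of $U_{q_0}$, so its rank is at most $2M$. Its loss is $\|\mathbf R^{1/2}V\|_2^2/\|V\|_2^2$. This is at most $C\epsilon$ on the arc, and at most $M$ elsewhere.

*Step 2: gluing.* Take boundedly many equally spaced centers $\omega_a$, with spacing at most $\delta$, and set
$$w_a(\omega)=\frac{\{1+\cos(\omega-\omega_a)\}^m}{\sum_b\{1+\cos(\omega-\omega_b)\}^m}.$$
Outside the $a$th arc,
$$w_a\le\Big\{\frac{1+\cos\delta}{1+\cos(\delta/2)}\Big\}^m\le\epsilon$$
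for some $m\le Cu\le C\Lambda(u)$. The loss is affine and $\mathcal D$ is convex. So $\Gamma'=\sum_aw_a\Gamma_{\omega_a}$ has all the required properties except symmetry. Since $f$ is symmetric, we may take $\Gamma(\omega)=\{\Gamma'(\omega)+\overline{\Gamma'(-\omega)}\}/2$. ∎

**Lemma S6 (Rounding).** *Let Assumption 3 hold. Let $\Gamma$ be symmetric and rational of degree $n$, with $\Gamma\in\mathcal D$, $\operatorname{rank}\Gamma\le d_1$ and $\ell(\Gamma)\le C_1\epsilon$ outside finitely many frequencies. Then there is a symmetric rational $A:\mathbb C^K\to H$ of degree $Cn$ such that $f^{1/2}A$ has rank $K$ almost everywhere and $\int\ell(P_A)\le C\epsilon$. Here $C=C(K,M,d_1,C_1)$.*

*Proof.* The numerator of $\Gamma$ has coefficients of finite rank, since they are linear combinations of finitely many of its values. So all ranges of $\Gamma$ lie in the complexification of one finite-dimensional real subspace. Let the $K$ columns of $G$ be independent standard Gaussian vectors in this real subspace. Put
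$$\Gamma_\epsilon=(1-\epsilon)\Gamma,\qquad O=\Gamma_\epsilon(I-\Gamma_\epsilon)^{-1},\qquad A=O^2G.$$

*Degree.* Let $p$ be the monic polynomial of degree $d_1$ whose roots are the nonzero eigenvalues of $\Gamma_\epsilon$, padded with zeros. By Newton's identities, its coefficients are polynomials in $\operatorname{tr}\Gamma_\epsilon^j$, $j\le d_1$. Put $p_1(x)=\{p(1)-p(x)\}/(1-x)$. Since $\Gamma_\epsilon p(\Gamma_\epsilon)=0$, we have $O=\Gamma_\epsilon p_1(\Gamma_\epsilon)/p(1)$. Thus $A$ is symmetric and rational of degree $Cn$.

*The sketch at one frequency.* Let $t_1\ge\dots\ge t_{d'}>0$ be the nonzero eigenvalues of $\Gamma_\epsilon$, with orthonormal eigenvectors $v_i$. Put $o_i=t_i/(1-t_i)$. Because $\Gamma\in\mathcal D$,
$$d'\ge K,\qquad t_K\ge\frac1{2d_1},\qquad t_{K+1}\le\frac K{K+1},\tag{S5}$$
where $t_{K+1}=0$ if $d'=K$. Split the matrix with rows $v_i^*G$ into its first $K$ rows $G_1$ and the remaining rows $G_2$.

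Condition on all columns of $G$ but one. The distance of the corresponding column of $G_1$ from the span of the others is at least the modulus of a centered complex Gaussian variable with second moment one. Its real or imaginary part has variance at least $1/2$. So the distance is at most $t$ with probability at most $2t$.

It follows that $G_1$ is almost surely invertible. The rows of $G_1^{-1}$ have norms equal to the reciprocals of these distances, so $\mathrm E\|G_1^{-1}\|_2^{3/4}\le C$. By Hölder's inequality, $\zeta=\|G_2G_1^{-1}\|_2$ satisfies $\mathrm E\zeta^{1/2}\le C$.

The range of $A$ is spanned by the vectors
$$v_i+\sum_{j>K}(o_j/o_i)^2(G_2G_1^{-1})_{ji}\,v_j,\qquad i\le K.$$
With $P=P_A$, this gives
$$\|(I-P)v_i\|\le\zeta(o_{K+1}/o_i)^2\quad(i\le K),\qquad\|Pv_j\|\le\zeta(o_j/o_K)^2\quad(j>K).$$
Use $x^2\le x^{1/2}$ on $[0,1]$ together with (S5). For every $i\le d'$ we obtain
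$$\|(I-P)v_i\|^2\le C(1+\zeta^{1/2})(1-t_i),\qquad\|Pv_i\|^2\le C(1+\zeta^{1/2})t_i.$$
For the indices not covered by the previous display, these bounds follow from (S5) alone.

A positive semidefinite $d'\times d'$ matrix is at most $d'$ times its diagonal, and $P$ vanishes on $\ker\Gamma$. Consequently,
$$P\le C(1+\zeta^{1/2})\Gamma,\qquad I-P\le C(1+\zeta^{1/2})(I-\Gamma+\epsilon I).$$
By (S1), $\mathrm E\,\ell(P)\le C\{\ell(\Gamma)+M\epsilon\}\le C\epsilon$.

*Rank.* We have $f^{1/2}\Gamma f^{1/2}\le f$. If the left side had rank below $K$, then $\operatorname{tr}(f\Gamma)\le\sigma_K-\eta_K$, and so $\ell(\Gamma)\ge1$. This is impossible for small $\epsilon$. Since $O^2$ and $\Gamma$ have the same range, $f^{1/2}O^2$ has rank at least $K$. Some $K\times K$ minor of $f^{1/2}O^2G$ is therefore a nonzero polynomial in the entries of $G$, and is almost surely nonzero.

By Fubini's theorem, one realization of $G$ has all the stated properties. ∎

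**Proof of Theorem 1(a).** Take $A$ from Lemmas S5 and S6, and put $P=P_A$. It remains to construct uncorrelated scores.

Let $\tilde f=f^{(q_0)}+(M+1)\epsilon I$, with $q_0$ as in Lemma S5. This is a symmetric trigonometric polynomial of degree at most $C\Lambda(u)$, and $f+\epsilon I\le\tilde f\le f+C\epsilon I$. Put $\Sigma=PfP$ and $\tilde\Sigma=P\tilde fP$. Almost everywhere, both are invertible on the range of $P$.

Write $A^+=(A^*A)^{-1}A^*$, and factor
$$A^+\tilde f(A^+)^*=\mathsf L\mathsf D\mathsf L^*,$$
with $\mathsf L$ unit lower triangular and $\mathsf D$ diagonal. Both factors are symmetric and rational of degree $C\Lambda(u)$. Clear the denominators of the columns of $A\mathsf L$. This gives trigonometric polynomials $a_1,\dots,a_K$, with real coefficients and degree at most $C\Lambda(u)$, such that
$$\tilde\Sigma=\sum_{k=1}^Ks_k\,a_ka_k^*$$
for even rational functions $s_k\ge0$.

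We may assume that no $a_k$ vanishes. Indeed, a zero at $0$ or $\pi$ is removed by dividing by $1\mp e^{\mathrm i\omega}$, and a pair of zeros $\pm\omega_1$ by dividing by $\cos\omega-\cos\omega_1$, with $s_k$ adjusted accordingly. Since $s_k\|a_k\|^2\le\|\tilde f\|$, each $s_k$ is then bounded.

Define the scores by applying to $\{X_j\}$ the symmetric transfer function
$$(a_1,\dots,a_K)^+\,\tilde\Sigma^{1/2}\Sigma^{-1/2}P,$$
where the inverse is taken on the range of $P$. The resulting spectral density is $\operatorname{diag}(s_1,\dots,s_K)$. So the scores are well defined in mean square, real, and uncorrelated across components at all lags.

At each frequency, the residual splits into orthogonal parts in the kernel and the range of $P$. The excess error is therefore
$$\int\ell(P)+\int\|\tilde\Sigma^{1/2}-\Sigma^{1/2}\|_2^2.$$
Since $\tilde\Sigma^{1/2}\ge\Sigma^{1/2}$, the second integrand is at most $\operatorname{tr}(\tilde\Sigma-\Sigma)\le C\epsilon$. The excess error is thus at most $C\epsilon$. Replacing $\epsilon$ by $\epsilon/C$ and using Lemma S1 completes the proof. ∎

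**Proof of the upper bound in Theorem 2.** No localization is needed. In Step 1 of Lemma S5, use the inclusion of the $d$-dimensional subspace for both $U$ and $U_{q_0}$. Take $T_i=T=(U^*fU)^{[K]}$ for all $i$. By Lemma S4(b), the resulting $\Gamma$ has degree at most $Cq\sum_{i\le n}(i+1)\le Cqu^2$. Symmetrize, apply Lemma S6, and finish as above with $\tilde f=f+\epsilon I$. ∎

### S.4 Remaining Proofs

**Proof of Corollary 1.** In this class,
$$\operatorname{tr}f\le\frac M{(1-\rho)^2},\qquad\eta_K\ge\frac14,\qquad\|c_h\|\le\frac{M\rho^{|h|}}{1-\rho^2}.$$
Hence $4f\in\mathcal F(W,M')$ with $W(h)=(h/2)\log(1/\rho)$ and some $M'=M'(M,\rho)$. Theorem 1(a) gives the upper bound $Cu^3$. In dimension $d$, the density is rational of degree $2d$, and Theorem 2 gives $Cu^2$.

For the lower bounds, put $r=\min(\rho,1/2)$. Take two independent blocks of dimension $N$, labelled $\pm$. In each block, let $\Theta e_i=re_{i+1}$ for $i<N$ and $\Theta e_N=\pm re_1$, and let the innovation be a standard Gaussian multiple of $e_1$. For $|z|=1$,
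$$(I-z\Theta)^{-1}e_1=(1\mp r^Nz^N)^{-1}\sum_{i=0}^{N-1}(rz)^ie_{i+1}.$$
Each block therefore has a single nonzero spectral eigenvalue,
$$\lambda_\pm(\omega)=\frac{1-r^{2N}}{1-r^2}\,|1\mp r^Ne^{\mathrm iN\omega}|^{-2}\le(1-r)^{-2}\le4.$$
The difference $\lambda_+-\lambda_-$ has the sign of $\cos N\omega$ and modulus at least $r^N|\cos N\omega|$.

Add $K-1$ independent white-noise coordinates of variance $5$. The resulting model belongs to the class. Lemma S2 applies with $b=r^N$ and with $\Pi$ the projection onto the block $+$. By (S2),
$$L\ge cN\{u-C-N\log(1/r)\}_+^2.$$
Taking $N=\lfloor u/\{2\log(1/r)\}\rfloor$ gives $cu^3$. Taking $N=1$ gives $cu^2$ in dimension $K+1$. ∎

**Proof of Proposition 2.** Put $m=2L+1$. Let $Q$ be the cyclic shift on $\mathbb R^{4m}$, and take
$$f=\frac1{4m}\Big\{I+\frac{e^{\mathrm i\omega}Q+e^{-\mathrm i\omega}Q^*}2\Big\}.$$
With $g(n)=(n/\pi)\sin(\pi/n)$, we have $\int\eta_1=\{1+g(4m)\}/(4m)$.

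We may assume that the filter coefficients lie in $\mathbb R^{4m}$, since projecting them onto this space does not increase the loss. They span at most $m$ dimensions. The compression of $Q$ to their span is a contraction, so it is a corner of a unitary matrix of size at most $2m$. Its numerical range thus lies in a polygon with at most $2m$ vertices on the unit circle.

The mean of the support function of this polygon is its perimeter divided by $2\pi$, which is at most $g(2m)$. Therefore
$$\Delta_1(L;f)\ge\frac{g(4m)-g(2m)}{4m}\ge cm^{-3}.\qquad∎$$

**Proof of Theorem 3.** Let $\chi=1\{\cos\omega>0\}$. By Proposition 1, filters with excess error at most $\epsilon$ under $f_\epsilon$ have integrated loss at most $3\epsilon$ under $f_0$.

(a) Put $r=|\langle e_1,a_1\rangle|^2/\|a_1\|^2$. The loss under $f_0$ is at least $2|\cos\omega|\,|r-\chi|$. Bernstein's inequality $\max\|a_1'\|\le L\max\|a_1\|$ shows that $r$ is $2\kappa L$-Lipschitz. Since $\chi$ jumps at $\pi/2$, we have $|r-\chi|\ge1/4$ on an interval of length $1/\{8\kappa(L+1)\}$ on one side of this point. Hence $3\epsilon\ge c\{\kappa(L+1)\}^{-2}$.

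(b) The leading unit eigenvector $\psi$ of $f_\epsilon$ can be taken even in $\omega$, with both entries positive. Then $\langle\psi(\omega_1),\psi(\omega_2)\rangle>0$ for all $\omega_1,\omega_2$. So $\|\int\nu\psi\|$ is maximal exactly when $\nu$ is constant almost everywhere, and symmetry forces $\nu=\pm1$.

Direct diagonalization gives
$$\|\psi-(\chi,1-\chi)\|\le\min(1,\epsilon/|\cos\omega|).$$
Let $p_L$ be the $L$th Fourier partial sum of $\chi$. For $L\le\epsilon^{-1/2}$, the $L$th partial sum of $\psi$ differs uniformly from $(p_L,1-p_L)$ by at most
$$C(2L+1)\,\epsilon\log(1/\epsilon)=o(1).$$
The partial sums $p_L$ are uniformly bounded, and $\|(p_L,1-p_L)\|\ge1/\sqrt2$. Thus (a) applies with an absolute constant $\kappa$.

(c) The upper bound is Theorem 2 with $d=2$, $q=1$ and $M=5$. The lower bound is (S2), applied to $f_0$ with $N=b=1$ and tolerance $3\epsilon$. ∎

**Proof of Corollary 2.** Uniformly in $A$, we have $|\int\operatorname{tr}\{(\hat f-f)P_A\}|\le K\int\|\hat f-f\|$. Hence
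$$\int\ell(P_{\hat A})\le\Delta_K(L_J;f)+2K\int\|\hat f-f\|+\delta_J.$$
By Theorem 1(a), the first term is at most $\delta_J$ for large $J$. ∎
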